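\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\bd{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\textnormal{T}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ba}{\bd{a}}\newcommand{\bb}{\bd{b}}\newcommand{\bc}{\bd{c}}
\newcommand{\bdd}{\bd{d}}\newcommand{\be}{\bd{e}}\newcommand{\bg}{\bd{g}}
\newcommand{\bq}{\bd{q}}\newcommand{\br}{\bd{r}}\newcommand{\bs}{\bd{s}}
\newcommand{\bu}{\bd{u}}\newcommand{\bv}{\bd{v}}\newcommand{\bx}{\bd{x}}
\newcommand{\by}{\bd{y}}\newcommand{\bz}{\bd{z}}\newcommand{\bxi}{\bd{\xi}}
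\newcommand{\bA}{\bd{A}}\newcommand{\bB}{\bd{B}}\newcommand{\bC}{\bd{C}}
\newcommand{\bH}{\bd{H}}\newcommand{\bI}{\bd{I}}\newcommand{\bJ}{\bd{J}}
\newcommand{\bM}{\bd{M}}\newcommand{\bN}{\bd{N}}\newcommand{\bU}{\bd{U}}
\newcommand{\bV}{\bd{V}}\newcommand{\bW}{\bd{W}}\newcommand{\bY}{\bd{Y}}
\newcommand{\one}{\bd{1}}\newcommand{\zero}{\bd{0}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{Weighted $\ell_1$-norm rank-one symmetric matrix factorization has no spurious second-order stationary points exactly when the weights are hyperbolic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By work of Guan and So and of Josz and Lai, every second-order stationary point of $\bu\mapsto\|\bu\bu^{\T}-\bz\bz^{\T}\|_1$ is a global minimizer. We determine which entrywise weights preserve this property. A symmetric matrix of positive weights preserves it for every ground truth $\bz\in\R^n$ if and only if it has exactly one positive eigenvalue. Under this condition, the property also holds at every search rank and for every $\ell_p$-loss with $1\le p<\infty$, and we describe all stationary points explicitly. These guarantees allow zero weights as well, provided that $z_i\neq0$ whenever the $i$-th diagonal weight vanishes. By contrast, weights with just two positive eigenvalues can produce spurious local minimizers at search rank $n-3$, for each $p$ and each even $n\ge4$. The unweighted problem lies on the boundary of the benign class.
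\end{abstract}

\section{Introduction}
A common way to fit a low-rank matrix is to write it as a product of thin factors and run a local search on the factors. The resulting problem is nonconvex, so one would like to know that local search has nowhere to get stuck. For the squared loss there is a well-developed theory of this kind, based on exhibiting negative curvature of the Hessian at non-optimal stationary points; see, e.g.,~\cite{GJZ,LZT}.

Much less is known for the $\ell_1$-loss, which is preferred for its robustness but is not smooth. Guan and So~\cite{GS} studied the basic case $\frac12\|\bu\bu^{\T}-\bz\bz^{\T}\|_1$ and found that all its second-order stationary points are globally optimal; see also~\cite{JL24}. In this model all entries count equally and the factor has a single column. In applications, entries are often weighted by their reliability, some are missing, and the rank is overestimated. This leads to the problem
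\begin{equation}\label{eq:f}
\min\left\{f(\bU):=\frac1{2p}\sum_{i,j=1}^n w_{ij}\left|(\bU\bU^{\T}-\bz\bz^{\T})_{ij}\right|^p:\bU\in\R^{n\times k}\right\},
\end{equation}
with weights $\bW=(w_{ij})$, search rank $k\ge1$, and exponent $p\in[1,\infty)$. The setting of~\cite{GS,JL24} is $w_{ij}\equiv1$ and $p=k=1$.

In this paper, we show that the property of the all-one matrix responsible for the benign landscape is its signature. Call $\bW$ \emph{hyperbolic} if it has exactly one positive eigenvalue. For positive weights, our main result (Corollary~\ref{cor:main}) is the following dichotomy.
\begin{itemize}
\item If $\bW$ is hyperbolic, then for all $\bz$, $k$, and $p$, every second-order stationary point of $f$ is a global minimizer.
\item If $\bW$ is not hyperbolic, then for $p=k=1$ the function $f$ has a spurious local minimizer for every $\bz$ in a nonempty open set.
\end{itemize}
Hyperbolic matrices may have full rank and entries of arbitrarily different sizes. For such weights we also find all stationary points, and we allow missing entries. We further show that a high search rank is no substitute for hyperbolicity: a second positive eigenvalue can create spurious local minimizers at $k=n-3$.

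The proof of the first statement compares $\bU$ with the residuals $\bx\in\bz+\range(\bU)$. If $\bU$ is stationary, then the loss of $\bz\bz^{\T}-\bU\bU^{\T}$ is at most that of every $\bx\bx^{\T}$. Using Brouwer's theorem, we construct one residual for which the opposite inequality holds. The case of equality then determines $\bU$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects the tools we need. The dichotomy is proved in Section~\ref{sec:main}. Section~\ref{sec:revisit} treats high search ranks and weights close to the uniform ones, and Section~\ref{sec:conclusion} lists some open questions.

\subsection{Related works}\label{sec:related}
The closest works are~\cite{GS} and~\cite{JL24}. Guan and So describe the stationary points of the unweighted problem and compute the second subderivative along $\pm\bz-\bu$~\cite[Theorems~3.1 and~3.8]{GS}. One case of their description is left to the reader, and Josz and Lai~\cite{JL24} give a complete proof. Earlier, Josz, Ouyang, Zhang, Lavaei, and Sojoudi~\cite{JOZLS} excluded spurious local minimizers for uniform weights, $k=1$, and $p>1$, and excluded strict ones for $p=1$ by letting $p\searrow1$. The arguments of~\cite{JOZLS,JL24} use the fact that all ratios $u_i/z_i$ at a stationary point solve the same scalar regression problem. With general weights each row has its own regression problem, so this fact is lost. We borrow from these papers the use of a regression of $\bz$ on the factor and the limit $p\searrow1$. Our descent direction for $p=1$ extends that of~\cite{GS}, and the formula for $f$ along it extends~\cite[proof of Lemma~3]{JL24}.

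Two other $\ell_1$-results involve zero-one weights. Josz and Lai~\cite{JL22} show that rectangular rank-one factorization of a rank-one matrix has no spurious local minimizers exactly when the matrix has no zero entry. This is~\eqref{eq:f} with complete bipartite weights and $p=k=1$. Fattahi and Sojoudi~\cite{FS} treat partial observations under a nonnegativity constraint. More recent work concerns the convergence of the subgradient method for the unweighted problem~\cite{CLL} and the local geometry of robust principal component analysis at the ground truth~\cite{GLM}.

For $p=2$, Li, Zhu, and Tang~\cite{LZT} obtain a benign landscape, for targets of any rank, when $\max w_{ij}/\min w_{ij}\le3/2$. Zhang, Yalcin, Lavaei, and Sojoudi~\cite{ZYLS} study~\eqref{eq:f} with $p=2$ and $k=1$ through the distance to instances with several global solutions. Perturbing such an instance to create spurious minimizers, as we do at the end of the proof of Theorem~\ref{thm:necessity}, is an idea used in~\cite{YZLS,ZYLS}. Quadratic forms with one positive eigenvalue are classical in convex geometry and combinatorics~\cite{BH,SvH}, but we know of no earlier landscape criterion based on the signature of the weights.

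\section{Notation and preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $[n]:=\{1,\dots,n\}$, $\one$ for the all-one vector, $\bJ:=\one\one^{\T}$, $\be_i$ for the standard basis vectors, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean norm. Absolute values, powers, and inequalities of vectors are entrywise, and $\sgn(0):=0$. The rows of $\bU$ are $\bu_1^{\T},\dots,\bu_n^{\T}$. When $k=1$, we write $\bu=(u_i)$ for $\bU$. Throughout,
$$
\bH=(h_{ij}):=\bz\bz^{\T}-\bU\bU^{\T},\qquad \bbA:=\bz+\range(\bU),\qquad \Phi(\bM):=\sum_{i,j}w_{ij}|m_{ij}|^p .
$$
Thus $f(\bU)=\Phi(\bH)/(2p)$, and $\Phi(\bx\bx^{\T})=\by^{\T}\bW\by$ for $\by=|\bx|^p$. The minimum of $f$ is $0$. A stationary point or local minimizer is \emph{spurious} if its value is positive.

A \emph{weight matrix} is a nonzero symmetric matrix $\bW$ with nonnegative entries whose graph $\bbE:=\{(i,j):w_{ij}>0\}$ on $[n]$ is connected. Connectedness costs nothing, since $f$ separates over the components. We call $\bz$ \emph{admissible} if $z_i\ne0$ whenever $w_{ii}=0$. If $\bW$ has a positive diagonal, then every $\bz$ is admissible.

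\subsection{Generalized differentiation theory}
Let $\psi$ be the subdifferential of $t\mapsto|t|^p/p$. That is, $\psi(t)=\{\sgn(t)|t|^{p-1}\}$ for $t\neq0$, while $\psi(0)$ is $\{0\}$ if $p>1$ and $[-1,1]$ if $p=1$. If $d\in\psi(t)$ and $d'\in\psi(t')$, then $dt=|t|^p$ and $dd'\in\psi(tt')$.

A symmetric matrix $\bA$ is a \emph{multiplier} for a symmetric matrix $\bM$ if $a_{ij}\in w_{ij}\psi(m_{ij})$ for all $i,j$. In that case $\langle\bA,\bM\rangle=\Phi(\bM)$, and the scalar subgradient inequalities add up to
\begin{equation}\label{eq:convex}
\Phi(\bN)\ge\Phi(\bM)+p\langle\bA,\bN-\bM\rangle\quad\text{for every symmetric }\bN .
\end{equation}
If equality holds, then it holds in each entry, so $\bA$ is a multiplier for $\bN$ as well.

The function $f$ is a finite convex function composed with a smooth map. By~\cite[Theorem~10.6]{RW} it is subdifferentially regular, so its Fr\'echet, limiting, and Clarke subdifferentials agree, and
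\begin{equation}\label{eq:subdiff}
\partial f(\bU)=\{-\bA\bU:\bA\text{ is a multiplier for }\bH\}.
\end{equation}
We use the same notions of stationarity as~\cite{GS,JL24}.

\begin{definition}
A point $\bU$ is \emph{stationary} if $\zero\in\partial f(\bU)$. It is \emph{second-order stationary} if, in addition, the second subderivative~\cite[Definition~13.3]{RW}
$$
d^2f(\bU;\zero)(\bY):=\liminf_{t\searrow0,\ \bY'\to\bY}\frac{f(\bU+t\bY')-f(\bU)}{t^2/2}
$$
is nonnegative for every $\bY\in\R^{n\times k}$.
\end{definition}

Every local minimizer is second-order stationary.

\subsection{Hyperbolic weights}
By the Perron--Frobenius theorem, the largest eigenvalue of a weight matrix is positive and simple, and it has an eigenvector with positive entries.

\begin{definition}
A weight matrix is \emph{hyperbolic} if all its other eigenvalues are nonpositive.
\end{definition}

\begin{example}
A weight matrix whose quadratic form is nonpositive on $\one^{\perp}$ is hyperbolic. This covers $\bJ$ and, for $n\ge2$, the matrices $\bJ-\tau\bI$ with $0\le\tau\le1$. It covers the adjacency matrix of every complete multipartite graph with at least two parts. It also covers $w_{ij}=1+\|\bx_i-\bx_j\|^2$ for arbitrary points $\bx_i$ of a Euclidean space, and hence $w_{ij}=1+|i-j|$. Replacing $w_{ij}$ by $c_ic_jw_{ij}$ with $\bc>\zero$ preserves hyperbolicity.
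\end{example}

The following form of the reverse Cauchy--Schwarz inequality is standard; cf.~\cite{SvH}.

\begin{lemma}\label{lem:hyp}
Let $\bW$ be hyperbolic and $\bv^{\T}\bW\bv>0$.
\begin{itemize}
\item[(a)] If $\by^{\T}\bW\bv=0$, then $\by^{\T}\bW\by\le0$, with equality only if $\bW\by=\zero$.
\item[(b)] The vector $\bW\bv$ has no zero entry.
\end{itemize}
\end{lemma}

\begin{proof}
If $\by^{\T}\bW\bv=0$ and $\by^{\T}\bW\by>0$, then $\bW$ is positive definite on a plane, which is impossible. So $\bW$ is negative semidefinite on the hyperplane $(\bW\bv)^{\perp}$, which does not contain $\bv$. If $\by$ lies in this hyperplane and $\by^{\T}\bW\by=0$, then $\bW\by$ is orthogonal both to the hyperplane and to $\bv$. This proves (a). If $(\bW\bv)_i=0$, then (a) and $w_{ii}\ge0$ give $\bW\be_i=\zero$. A weight matrix has no zero column, so (b) follows.
\end{proof}

\section{Landscape of weighted rank-one symmetric matrix factorization}\label{sec:main}
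In this section we first find the stationary points of $f$ for hyperbolic weights, then exhibit negative curvature at the spurious ones, and finally turn to the converse. Define $\bs\in\R^n$ by $s_i:=\sgn(z_i)|z_i|^{p-1}$ if $z_i\neq0$ and $s_i:=0$ otherwise.

\subsection{A complete characterization of the stationary points}

\begin{theorem}\label{thm:stationary}
Let $\bW$ be hyperbolic, $\bz$ admissible, $k\ge1$, and $1\le p<\infty$. Then $\bU$ is a spurious stationary point of $f$ if and only if $f(\zero)>0$ and the following hold:
\begin{itemize}
\item[(i)] $\bu_i=\zero$ whenever $z_i=0$;
\item[(ii)] $\bW\Diag(\bs)\bU=\zero$;
\item[(iii)] for all $(i,j)\in\bbE$, we have $s_is_j\langle\bu_i,\bu_j\rangle\le|z_iz_j|$ if $p=1$, and $\langle\bu_i,\bu_j\rangle=0$ if $p>1$.
\end{itemize}
Every such point satisfies $f(\bU)=f(\zero)$.
\end{theorem}

Suppose that $\bW$ has a positive diagonal and $\bz\ne\zero$. For $p>1$, the theorem says that the origin is the only spurious stationary point. For $p=1$, the spurious stationary points form the convex set
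\begin{equation}\label{eq:set}
\left\{\bU:\bW\Diag(\bs)\bU=\zero,\ \|\bu_i\|\le|z_i|\text{ for all }i\in[n]\right\}.
\end{equation}
Taking $\bW=\bJ$ and $k=1$ recovers~\cite[Theorem~3.1]{GS}.

The proof uses a weighted regression of $\bz$ on the columns of $\bU$, in which the weights are generated by the dual solution of the regression itself.

\begin{definition}\label{def:balanced}
Fix $\bU$ and $\bz$. Let $\bx\in\bbA$, let $d_i\in\psi(x_i)$ for all $i$, and put $\bv:=\bdd\circ\bz$ and $\bV:=\Diag(\bdd)\bU$. The pair $(\bx,\bdd)$ is \emph{balanced} if
$$
\bV^{\T}\bW\bv=\zero,\qquad \bW\bv>\zero,\qquad \bv^{\T}\bW\bv>0 .
$$
\end{definition}

The first condition is the optimality condition for minimizing $\sum_ic_i|x_i|^p$ over $\bbA$ with $\bc=\bW\bv$. The next two lemmas show that a balanced pair bounds $f(\bU)$ from below, and that such a pair exists. Neither assumes that $\bU$ is stationary.

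\begin{lemma}\label{lem:compare}
Let $\bW$ be hyperbolic and $(\bx,\bdd)$ balanced. Then
$$
\Phi(\bx\bx^{\T})\le\bv^{\T}\bW\bv\qquad\text{and}\qquad\Phi(\bx\bx^{\T})\le\Phi(\bH).
$$
If the second inequality is an equality, then $\bW\bV=\zero$ and $d_id_j\in\psi(h_{ij})$ for all $(i,j)\in\bbE$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hyp}(a), the matrix $\bV^{\T}\bW\bV$ is negative semidefinite. Write $\bx=\bz+\bU\bd{\eta}$. Then $|\bx|^p=\bdd\circ\bx=\bv+\bV\bd{\eta}$, so
$$
\Phi(\bx\bx^{\T})=\bv^{\T}\bW\bv+\bd{\eta}^{\T}\bV^{\T}\bW\bV\bd{\eta}\le\bv^{\T}\bW\bv .
$$
The matrix $\bA:=\bW\circ\bdd\bdd^{\T}$ is a multiplier for $\bx\bx^{\T}$, and $\langle\bA,\bH\rangle=\bv^{\T}\bW\bv-\tr(\bV^{\T}\bW\bV)$. Hence
$$
\langle\bA,\bH-\bx\bx^{\T}\rangle\ge-\tr(\bV^{\T}\bW\bV)\ge0,
$$
and~\eqref{eq:convex} gives $\Phi(\bH)\ge\Phi(\bx\bx^{\T})$. In the case of equality the trace vanishes, so Lemma~\ref{lem:hyp}(a), applied to each column of $\bV$, gives $\bW\bV=\zero$. Moreover,~\eqref{eq:convex} is then an equality, so $\bA$ is a multiplier for $\bH$.
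\end{proof}

\begin{lemma}\label{lem:exist}
Let $\bW$ be hyperbolic, and suppose that $\Phi(\bx\bx^{\T})>0$ for all $\bx\in\bbA$. Then a balanced pair exists.
\end{lemma}

\begin{proof}
The spectral decomposition gives $\bW=\br\br^{\T}-\bB\bB^{\T}$ with $\br>\zero$ and $\bB\in\R^{n\times n}$. Since $w_{ii}\ge0$, the $i$-th row of $\bB$ has norm at most $r_i$. For $\eps\in(0,1]$, set
$$
\br_\eps:=(1+\eps)\br,\qquad\bW_\eps:=\br_\eps\br_\eps^{\T}-\bB\bB^{\T},\qquad p_\eps:=p+\eps .
$$
Then $\bW_\eps$ is a hyperbolic weight matrix that dominates $\bW$ entrywise.

\emph{Step 1: a balanced pair for $(\bW_\eps,p_\eps)$.} For $\bxi$ in the closed unit ball of $\R^n$, let $\bc(\bxi):=\br_\eps-\bB\bxi$. Note that $\bc(\bxi)\ge\eps\br>\zero$. Let $\bx(\bxi)$ minimize $\sum_ic_i(\bxi)|x_i|^{p_\eps}$ over $\bbA$. This objective is strictly convex and is coercive uniformly in $\bxi$, so $\bx(\bxi)$ is unique and depends continuously on $\bxi$. Put $d_i:=\sgn(x_i)|x_i|^{p_\eps-1}$ and $\bv:=\bdd\circ\bz$, suppressing the argument $\bxi$. Optimality gives
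\begin{equation}\label{eq:opt}
\bU^{\T}(\bc\circ\bdd)=\zero,\qquad\text{and hence}\qquad
\bc^{\T}\bv=(\bc\circ\bdd)^{\T}\bx=\sum_ic_i|x_i|^{p_\eps}>0,
\end{equation}
where the last step uses $\zero\notin\bbA$. Consider the continuous vector field
$$
G(\bxi):=\bB^{\T}\bv-(\br_\eps^{\T}\bv)\,\bxi .
$$
On the unit sphere, $\langle G(\bxi),\bxi\rangle=-\bc^{\T}\bv<0$. Therefore $G$ has a zero in the ball. Indeed, otherwise Brouwer's theorem would give a fixed point of $G/\|G\|$, which would lie on the sphere and satisfy $\langle G(\bxi),\bxi\rangle>0$.

At a zero of $G$, write $\alpha:=\br_\eps^{\T}\bv$, so that $\bB^{\T}\bv=\alpha\bxi$. Then
$$
\bW_\eps\bv=\alpha\bc\qquad\text{and}\qquad0<\bc^{\T}\bv=\alpha(1-\|\bxi\|^2).
$$
Thus $\alpha>0$, and~\eqref{eq:opt} shows that the pair is balanced for $(\bW_\eps,p_\eps)$. Denote it by $(\bx^\eps,\bdd^\eps)$.

\emph{Step 2: boundedness.} Fix $i$. No $\bx\in\bbA$ vanishes on all of $\{j:w_{ij}>0\}$. Otherwise $\by=|\bx|^p$ would satisfy $\by^{\T}\bW\by>0$ and $(\bW\by)_i=0$, contrary to Lemma~\ref{lem:hyp}(b). Coordinate projections of the affine space $\bbA$ are closed, so there is $\mu>0$ with
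$$
\max\{|x_j|:w_{ij}>0\}\ge\mu\quad\text{for all }i\in[n]\text{ and }\bx\in\bbA .
$$
Let $\omega$ be the smallest positive entry of $\bW$. Lemma~\ref{lem:compare}, applied to $(\bW_\eps,p_\eps)$, yields
$$
\omega\mu^{p_\eps}\sum_i|x^\eps_i|^{p_\eps}\le\sum_{i,j}(\bW_\eps)_{ij}|x^\eps_ix^\eps_j|^{p_\eps}\le\sum_{i,j}(\bW_\eps)_{ij}|h_{ij}|^{p_\eps}.
$$
Hence $\bx^\eps$ and $\bdd^\eps$ are bounded uniformly in $\eps\in(0,1]$.

\emph{Step 3: the limit.} Let $(\bx,\bdd)$ be a limit of these pairs along a sequence $\eps\searrow0$. Then $\bx\in\bbA$. We have $d_i\in\psi(x_i)$ by continuity if $p>1$ or $x_i\ne0$. If $p=1$ and $x_i=0$, the same holds because $|d_i^\eps|=|x_i^\eps|^\eps\le1$ eventually. With $\bv$ and $\bV$ as in Definition~\ref{def:balanced}, we obtain $\bV^{\T}\bW\bv=\zero$ and $\bW\bv\ge\zero$. The first inequality of Lemma~\ref{lem:compare} passes to the limit and gives $\bv^{\T}\bW\bv\ge\Phi(\bx\bx^{\T})>0$. Finally, $\bW\bv>\zero$ by Lemma~\ref{lem:hyp}(b).
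\end{proof}

With these two lemmas, the characterization follows from an analysis of equality.

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
Suppose first that (i)--(iii) hold, and let
\begin{equation}\label{eq:A0}
\bA_0:=\bW\circ\bs\bs^{\T}=\Diag(\bs)\bW\Diag(\bs).
\end{equation}
Take $(i,j)\in\bbE$. If $z_iz_j=0$, then $h_{ij}=0=s_is_j$ by (i). Otherwise, (iii) gives $s_is_jh_{ij}\ge0$ for $p=1$ and $h_{ij}=z_iz_j$ for $p>1$. In all cases $s_is_j\in\psi(h_{ij})$, so $\bA_0$ is a multiplier for $\bH$. By (ii), $\bA_0\bU=\zero$. Hence $\bU$ is stationary, and
$$
\Phi(\bH)=\langle\bA_0,\bH\rangle=\bz^{\T}\bA_0\bz=\Phi(\bz\bz^{\T}),
$$
that is, $f(\bU)=f(\zero)$. It remains to show that every spurious stationary point satisfies (i)--(iii).

Let $\bU$ be such a point. By~\eqref{eq:subdiff}, some multiplier $\bA$ for $\bH$ satisfies $\bA\bU=\zero$. For each $\bx\in\bbA$ we then have $\langle\bA,\bx\bx^{\T}\rangle=\bz^{\T}\bA\bz=\langle\bA,\bH\rangle$. So~\eqref{eq:convex} gives
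$$
\Phi(\bx\bx^{\T})\ge\Phi(\bH)>0\quad\text{for all }\bx\in\bbA .
$$
Lemma~\ref{lem:exist} provides a balanced pair $(\bx,\bdd)$, for which the second inequality of Lemma~\ref{lem:compare} must be an equality. Thus $d_id_j\in\psi(h_{ij})$ on $\bbE$, and $\bW\bV=\zero$. The latter says that $\sum_jw_{ij}d_j\bu_j=\zero$ for all $i$, and therefore
\begin{equation}\label{eq:row}
\sum_jw_{ij}d_jh_{ij}=z_i(\bW\bv)_i\quad\text{for all }i\in[n].
\end{equation}
Recall that $(\bW\bv)_i>0$. We distinguish two cases.
\begin{itemize}
\item $p>1$. Here $\psi$ is single-valued and injective, so $h_{ij}=x_ix_j$ on $\bbE$. The left side of~\eqref{eq:row} equals $x_i(\bW|\bx|^p)_i$. This is $x_i(\bW\bv)_i$, because $|\bx|^p-\bv\in\range(\bV)$. Hence $\bx=\bz$ and $\bdd=\bs$, which gives (ii) and (iii). If $z_i=0$, then $(i,i)\in\bbE$ by admissibility, so (iii) implies (i).

\item $p=1$. Multiplying~\eqref{eq:row} by $d_i$ gives
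\begin{equation}\label{eq:row2}
\sum_jw_{ij}|h_{ij}|=d_iz_i(\bW\bv)_i .
\end{equation}
If $z_i=0$, then $w_{ii}>0$ and~\eqref{eq:row2} forces $h_{ii}=-\|\bu_i\|^2=0$. This is (i). If $z_i\ne0$, then by~\eqref{eq:row} there is $(i,j)\in\bbE$ with $h_{ij}\ne0$. So $|d_id_j|=1$ and hence $|d_i|=1$, and~\eqref{eq:row2} shows that $d_i=s_i$. Together with (i), this gives $\bV=\Diag(\bs)\bU$, which proves (ii). For $(i,j)\in\bbE$ with $z_iz_j\ne0$ we have $s_is_jh_{ij}=|h_{ij}|\ge0$, which is (iii). When $z_iz_j=0$, condition (iii) is trivial.\qedhere
\end{itemize}
\end{proof}

\subsection{Negative curvature at spurious stationary points}
We now use the characterization to escape from each spurious stationary point.

\begin{theorem}\label{thm:curvature}
In the setting of Theorem~\ref{thm:stationary}, let $\bU$ be a spurious stationary point. Then $d^2f(\bU;\zero)(\bY)<0$ for some $\bY$.

More precisely, let $p=1$, and let $\bq\in\R^k$ satisfy $0<\|\bq\|\le1$ and $|\langle\bu_i,\bq\rangle|\le|z_i|$ for all $i$. Then $\bY:=\bz\bq^{\T}-\bU$ satisfies
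$$
f(\bU+t\bY)=(1-t^2\|\bq\|^2)f(\bU)\quad\text{for }t\in[0,1],\qquad
d^2f(\bU;\zero)(\bY)=-\|\bq\|^2\,|\bz|^{\T}\bW|\bz|<0 .
$$
\end{theorem}

By condition (i), every sufficiently short nonzero $\bq$ qualifies. If $\bW$ has a positive diagonal, then by~\eqref{eq:set} every unit vector qualifies, so $f$ decreases along a straight segment from $\bU$ to a global minimizer. For $\bW=\bJ$, the second subderivative is then the value $-\|\bz\|_1^2$ of~\cite[Theorem~3.8]{GS}.

\begin{proof}
Let $\bA_0$ be as in~\eqref{eq:A0}. We know that $\bA_0\bU=\zero$ and $\bz^{\T}\bA_0\bz=2pf(\bU)>0$.

Suppose that $p=1$. Since $|s_is_j|\le1$, every $\bY'$ and $t$ satisfy
\begin{equation}\label{eq:minorant}
f(\bU+t\bY')\ge\tfrac12\left\langle\bA_0,\bz\bz^{\T}-(\bU+t\bY')(\bU+t\bY')^{\T}\right\rangle=f(\bU)-\tfrac{t^2}2\langle\bA_0,\bY'{\bY'}^{\T}\rangle .
\end{equation}
The rows of $\bU+t\bY$ are $\bu_i(t)=(1-t)\bu_i+tz_i\bq$, and they vanish when $z_i=0$. For $(i,j)\in\bbE$ and $t\in[0,1]$, condition (iii) and the choice of $\bq$ give
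$$
s_is_j\langle\bu_i(t),\bu_j(t)\rangle\le\left((1-t)^2+2t(1-t)+t^2\right)|z_iz_j|=|z_iz_j| .
$$
So~\eqref{eq:minorant} is an equality for $\bY'=\bY$ and $t\in[0,1]$. Both formulas now follow from $\langle\bA_0,\bY\bY^{\T}\rangle=\|\bq\|^2\bz^{\T}\bA_0\bz$ and $\bz^{\T}\bA_0\bz=|\bz|^{\T}\bW|\bz|=2f(\bU)$.

Suppose that $p>1$. If $\bU=\zero$, take $\bY=\bz\bq^{\T}$ with $\|\bq\|=1$, for which $f(t\bY)=|1-t^2|^pf(\zero)$. Otherwise, choose $l$ with $\bu_l\ne\zero$. Conditions (i) and (iii) give $z_l\neq0$ and $w_{ll}=0$. For $\alpha\in\R$, let $\bd{\zeta}:=\bz+\alpha\be_l$ and $\bY:=\bd{\zeta}\bu_l^{\T}$. For $(i,j)\in\bbE$, the $(i,j)$ entry of $\bH$ at $\bU+t\bY$ is
$$
z_iz_j-t\gamma_{ij}-t^2\|\bu_l\|^2\zeta_i\zeta_j,\qquad\gamma_{ij}:=\zeta_i\langle\bu_l,\bu_j\rangle+\zeta_j\langle\bu_l,\bu_i\rangle .
$$
The number $\gamma_{ij}$ does not depend on $\alpha$, since $\langle\bu_l,\bu_j\rangle=0$ whenever $(l,j)\in\bbE$. Entries with $z_iz_j=0$ vanish for all $t$, and the other entries are nonzero at $t=0$. Taylor's theorem and $\bA_0\bU=\zero$ give
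$$
f(\bU+t\bY)=f(\bU)+\tfrac{t^2}2\left(\kappa-\|\bu_l\|^2\bd{\zeta}^{\T}\bA_0\bd{\zeta}\right)+o(t^2),
$$
where $\kappa:=\frac{p-1}{2}\sum_{z_iz_j\ne0}w_{ij}|z_iz_j|^{p-2}\gamma_{ij}^2$ does not depend on $\alpha$. As $w_{ll}=0$, we have
$$
\bd{\zeta}^{\T}\bA_0\bd{\zeta}=\bz^{\T}\bA_0\bz+2\alpha s_l(\bW|\bz|^p)_l .
$$
The coefficient of $\alpha$ is nonzero by Lemma~\ref{lem:hyp}(b), applied to $|\bz|^p$. A suitable $\alpha$ therefore makes the coefficient of $t^2$ negative.
\end{proof}

\subsection{The necessity of hyperbolicity}
For the converse, we obtain local minimizers by reversing some signs of the ground truth. The next lemma gives a sufficient condition for this to work.

\begin{lemma}\label{lem:flip}
Let $p=k=1$, and let $\bW$ have positive entries. Let $\ba,\bb\ge\zero$ be nonzero vectors with disjoint supports, and suppose that for some $\theta\in[0,1)$,
\begin{equation}\label{eq:theta}
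(\bW\bb)_i=\theta(\bW\ba)_i\ \text{ for }i\in\supp(\ba),\qquad(\bW\ba)_i=\theta(\bW\bb)_i\ \text{ for }i\in\supp(\bb).
\end{equation}
Then, for $\bz=\ba+\bb$, the point $\bu=\ba-\bb$ is a spurious strict local minimizer of $f$.
\end{lemma}

\begin{proof}
Here $\bH=2(\ba\bb^{\T}+\bb\ba^{\T})$, so $f(\bu)>0$. Define a symmetric matrix $\bA$ as follows. Its $(i,j)$ entry is $w_{ij}$ if $h_{ij}>0$, it is $\theta w_{ij}$ if $i$ and $j$ both lie in $\supp(\ba)$ or both lie in $\supp(\bb)$, and it is $0$ otherwise. Then $\bA$ is a multiplier for $\bH$, and~\eqref{eq:theta} says that $\bA\bu=\zero$. Let $\bH':=\bz\bz^{\T}-(\bu+\by)(\bu+\by)^{\T}$. We have $\langle\bA,\bH'\rangle=2f(\bu)-\by^{\T}\bA\by$, and therefore
$$
\begin{aligned}
2f(\bu+\by)&\ge\langle\bA,\bH'\rangle+(1-\theta)\sum_{h_{ij}=0}w_{ij}|h'_{ij}|\\
&\ge2f(\bu)+(1-\theta)\sum_{h_{ij}=0}w_{ij}|u_iy_j+y_iu_j|-O(\|\by\|^2).
\end{aligned}
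$$
The last sum is a norm in $\by$. Indeed, the pair $(i,i)$ controls $y_i$ when $z_i\ne0$, and any pair $(i,j)$ with $z_j\neq0$ controls $y_i$ when $z_i=0$. The claim follows.
\end{proof}

\begin{theorem}\label{thm:necessity}
Let $p=k=1$, and let $\bW$ be a weight matrix with positive diagonal that is not hyperbolic. Then $f$ has a spurious local minimizer for every $\bz$ in a nonempty open subset of $\R^n$.
\end{theorem}

\begin{proof}
Necessarily $n\ge2$. Define
$$
\theta:=\min\left\{\frac{\ba^{\T}\bW\bb}{\sqrt{(\ba^{\T}\bW\ba)(\bb^{\T}\bW\bb)}}:\ba,\bb\ge\zero,\ \ba,\bb\ne\zero,\ \ba\circ\bb=\zero\right\}.
$$
The denominator is positive and we may restrict to unit vectors, so the minimum is attained.

We claim that $\theta<1$. An eigenvector for the second largest eigenvalue $\lambda>0$ is orthogonal to the Perron vector, so its positive and negative parts $\ba$ and $\bb$ are both nonzero. They satisfy
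$$
\ba^{\T}\bW(\ba-\bb)=\lambda\|\ba\|^2>0,\qquad\bb^{\T}\bW(\bb-\ba)=\lambda\|\bb\|^2>0 .
$$
Thus $\ba^{\T}\bW\bb$ is smaller than both $\ba^{\T}\bW\ba$ and $\bb^{\T}\bW\bb$, which proves the claim.

Now let $(\ba,\bb)$ attain $\theta$, and put $\bz_0:=\ba+\bb$ and $\bu_0:=\ba-\bb\ne\pm\bz_0$. Write $f_{\bz}$ to display the ground truth. Then $\bu_0$ is a strict local minimizer of $f_{\bz_0}$:
\begin{itemize}
\item If $\theta=0$, then $f_{\bz_0}(\bu_0)=2\ba^{\T}\bW\bb=0$. The function $f_{\bz_0}$ has finitely many zeros, because the diagonal terms force $|\bu|=|\bz_0|$ at each of them.
\item If $\theta>0$, then testing the pairs $(\be_i,\be_j)$ shows that all weights are positive. Differentiating the ratio with respect to the positive coordinates of $\ba$ and $\bb$ gives~\eqref{eq:theta}, so Lemma~\ref{lem:flip} applies.
\end{itemize}
Choose a closed ball centered at $\bu_0$ that excludes $\pm\bz_0$ and on whose boundary $f_{\bz_0}>f_{\bz_0}(\bu_0)$. Both properties persist when $\bz_0$ is replaced by a nearby $\bz$, so $f_{\bz}$ has a local minimizer inside the ball. If $\bz$ has no zero entry, then the positive diagonal and the connectedness of $\bbE$ imply that $\pm\bz$ are the only zeros of $f_{\bz}$. The local minimizer is then spurious.
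\end{proof}

\subsection{Putting everything together}
Theorems~\ref{thm:curvature} and~\ref{thm:necessity} give our main result.

\begin{corollary}\label{cor:main}
If $\bW$ is hyperbolic and $\bz$ is admissible, then for all $k\ge1$ and $p\in[1,\infty)$, every second-order stationary point of $f$ is a global minimizer. For a weight matrix $\bW$ with positive diagonal, the following are equivalent:
\begin{itemize}
\item[(a)] $\bW$ has exactly one positive eigenvalue.
\item[(b)] For all $\bz\in\R^n$, $k\ge1$, and $p\in[1,\infty)$, $f$ has no spurious second-order stationary point.
\item[(c)] For $p=k=1$ and all $\bz\in\R^n$, $f$ has no spurious second-order stationary point.
\item[(d)] For $p=k=1$ and a dense set of $\bz\in\R^n$, $f$ has no spurious local minimizer.
\end{itemize}
\end{corollary}

\begin{proof}
The first statement and (a)$\Rightarrow$(b) follow from Theorem~\ref{thm:curvature}. The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate, and (d)$\Rightarrow$(a) follows from Theorem~\ref{thm:necessity}.
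\end{proof}

The main theorem of~\cite{GS,JL24} is statement (c) for $\bW=\bJ$. Admissibility cannot be dropped from the first statement. Complete bipartite weights are hyperbolic, and by~\cite{JL22} they give spurious local minimizers for $p=k=1$ when some but not all observed entries vanish.

\section{Revisiting overparameterization and uniform weights}\label{sec:revisit}
Two questions arise from Corollary~\ref{cor:main}. The converse concerns $k=1$, so one may ask whether the signature still matters at high search ranks. One may also ask what the dichotomy says about weights close to $\bJ$.

\subsection{Spurious local minimizers at high search rank}

\begin{theorem}\label{thm:wide}
Let $n\ge4$ be even, $k=n-3$, $\bz=\one$, and $1\le p<\infty$. There is a weight matrix with positive entries and exactly two positive eigenvalues for which $f$ has a spurious local minimizer.
\end{theorem}

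In this subsection, indices are taken modulo $n$ and $\bH=\bJ-\bU\bU^{\T}$. We will put large weights off the cycle, which confines the points of small loss to a neighborhood of
$$
\mathbb{V}:=\left\{\bU\in\R^{n\times(n-3)}:h_{ij}=0\text{ whenever }j\notin\{i-1,i,i+1\}\right\}.
$$
The construction is modeled on the area form of a convex polygon, which is cyclic tridiagonal and has one positive eigenvalue; see~\cite{BG}. The key fact is a gap in the values of $m(\bU):=\min_ih_{i,i+1}$ on $\mathbb{V}$.

We use the oscillation theorem for Jacobi matrices~\cite[Chapter~II]{GK}. It states that a symmetric tridiagonal matrix with positive off-diagonal entries has simple eigenvalues, and that an eigenvector for its $\ell$-th largest eigenvalue has exactly $\ell-1$ sign changes after its zero entries are discarded.

\begin{lemma}\label{lem:gap}
If $\bU\in\mathbb{V}$ and $m(\bU)>0$, then $m(\bU)\ge1$.
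\end{lemma}

\begin{proof}
By cyclic symmetry it suffices to show that $h_{12}\ge1$. The space $\mathbb{K}:=\ker\bU^{\T}$ has dimension at least three. Each $\by\in\mathbb{K}$ satisfies $\bH\by=(\one^{\T}\by)\one$, which is a three-term recurrence with positive outer coefficients. So for each $j$, the map $\by\mapsto(y_j,y_{j+1},\one^{\T}\by)$ from $\mathbb{K}$ to $\R^3$ is injective, and hence bijective.

Choose $\by\in\mathbb{K}$ with $y_n=y_1=0$ and $\one^{\T}\by=1$, so that $\bH\by=\one$. We claim that $\by\ge\zero$. Fix $j\in\{2,\dots,n-1\}$, and choose $\bx\in\mathbb{K}$ with $x_j=0$, $x_{j+1}=1$, and $\one^{\T}\bx=0$, so that $\bH\bx=\zero$. Delete the $j$-th row and column of $\bH$, and order the remaining indices as $j+1,\dots,n,1,\dots,j-1$. The resulting matrix is tridiagonal with positive off-diagonal entries. It has at most one positive eigenvalue, since $\bJ-\bH$ is positive semidefinite. The remaining entries of $\bx$ form a null vector of this matrix, so they change sign at most once. They start with $1$ and sum to $0$, so all their partial sums are nonnegative. Therefore
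$$
\begin{aligned}
0\le\sum_{i=j+1}^nx_i&=\sum_{i=j+1}^n\big(x_i(\bH\by)_i-y_i(\bH\bx)_i\big)\\
&=h_{j,j+1}(x_{j+1}y_j-y_{j+1}x_j)+h_{n1}(x_ny_1-y_nx_1)=h_{j,j+1}y_j,
\end{aligned}
$$
where the other terms cancel by the symmetry of $\bH$. This proves the claim. It follows that $0\le y_2\le1$, and $h_{12}y_2=(\bH\by)_1=1$ gives $h_{12}\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Let $\bC$ be the adjacency matrix of the $n$-cycle, whose eigenvalues are $2\cos(2\pi\ell/n)$ for $\ell=0,\dots,n-1$. With $\lambda:=2\cos(2\pi/n)$, the matrix
$$
\bJ-\frac{n}{2-\lambda}(\bC-\lambda\bI)
$$
has eigenvalue $0$ on the Fourier modes $\ell=0,1,n-1$ and positive eigenvalues on all others. So it equals $\bU_0\bU_0^{\T}$ for some $\bU_0\in\mathbb{V}$, and $m(\bU_0)=n/(2-\lambda)\ge1$.

Let $\bM$ have entry $1$ at pairs of distinct indices of equal parity, entry $1/n$ at nonadjacent pairs of opposite parity, and entry $0$ elsewhere. The entries equal to $1$ form two disjoint cliques, with eigenvalues $n/2-1\ge1$ (twice) and $-1$. The entries equal to $1/n$ form a matrix of spectral norm at most $1/2$. Hence two eigenvalues of $\bM$ are at least $1/2$, and the others are at most $-1/2$. Since $\bI+\bC$ has spectral norm $3$, the matrix
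$$
\bW_L:=\bI+\bC+L\bM
$$
has exactly two positive eigenvalues for every $L>6$. All its entries are positive.

Let $f_L$ be the corresponding objective. The value $\beta:=f_L(\bU_0)$ does not depend on $L$. The sets $\{\bU:f_L(\bU)\le\beta,\ m(\bU)=1/2\}$ are compact and shrink as $L$ grows. Their intersection lies in $\mathbb{V}$, so it is empty by Lemma~\ref{lem:gap}. We may thus fix $L>6$ for which the set is empty. By coercivity, $f_L$ has a minimizer $\bU$ on the closed set $\{m\ge1/2\}$, and this set contains $\bU_0$. Then $f_L(\bU)\le\beta$, so $m(\bU)>1/2$. Hence $\bU$ is an unconstrained local minimizer, and $f_L(\bU)>0$.
\end{proof}

\subsection{Perturbing the uniform weights}
The matrix $\bJ$ lies on the boundary of the hyperbolic class, and the landscape changes abruptly there.

\begin{example}\label{ex:transition}
Let $p=k=1$, let $n$ be even, and take $\bz=\one$ and $\bW=\bJ+\tau\bI$.
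\begin{itemize}
\item For $-1<\tau<0$, the matrix $\bW$ is hyperbolic and nonsingular. By~\eqref{eq:set}, the origin is the only spurious stationary point.
\item For $\tau=0$, the spurious stationary points form the polytope $[-1,1]^n\cap\one^{\perp}$. None of them is a local minimizer.
\item For every $\tau>0$, each of the $\binom{n}{n/2}$ vectors in $\{\pm1\}^n\cap\one^{\perp}$ is a spurious strict local minimizer. Indeed, its positive and negative parts satisfy~\eqref{eq:theta} with $\theta=n/(n+2\tau)$.
\end{itemize}
\end{example}

Guan and So point out two obstacles to applying saddle-avoidance results when $\bW=\bJ$. A spurious stationary point may have no active manifold, and an arbitrarily small linear tilt may turn it into a local minimizer~\cite[Proposition~4.1 and Example~4.4]{GS}. For ground truths without zero entries, which include the one in their examples, any slight uniform reduction of the diagonal weights removes both obstacles.

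\begin{proposition}\label{prop:tilt}
Let $p=k=1$, let $\bW$ be nonsingular and hyperbolic with positive diagonal, and let $\bz$ have no zero entry. Then the stationary points of $f$ are $\zero$ and $\pm\bz$. Near $\zero$, the function $f$ is a quadratic whose Hessian has a negative eigenvalue. Moreover, for all sufficiently small $\bg\in\R^n$, the second-order stationary points of $f-\langle\bg,\cdot\rangle$ are exactly $\pm\bz$.
\end{proposition}

\begin{proof}
The first claim follows from~\eqref{eq:set}. Near $\zero$ we have $f(\bu)=f(\zero)-\frac12\bu^{\T}\bA_0\bu$, and $\bz^{\T}\bA_0\bz>0$. This is the second claim.

Let $\bu$ be stationary for the tilted function, so that $\bg=-\bA\bu$ for a multiplier $\bA$ for $\bH$. Then
$$
\langle\bg,\bu\rangle=\langle\bA,\bH\rangle-\bz^{\T}\bA\bz\ge2f(\bu)-2f(\zero).
$$
The diagonal terms make $f$ grow quadratically, so such points $\bu$ are bounded uniformly over $\|\bg\|\le1$. The graph of $\partial f$ is closed. Hence, for small $\bg$, they lie in any prescribed neighborhood of $\{\zero,\pm\bz\}$. Those near $\zero$ are not second-order stationary, by the second claim.

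Near $\bz$, the diagonal terms give $f(\bu)\ge\beta\|\bu-\bz\|$ for some $\beta>0$. The entries of $\bA$ are bounded by those of $\bW$ in absolute value. So, on a neighborhood of $\bz$ that does not depend on $\bg$,
$$
\langle\bg,\bu-\bz\rangle=f(\bu)-\tfrac12(\bu-\bz)^{\T}\bA(\bu-\bz)\ge\tfrac\beta2\|\bu-\bz\| .
$$
If $\|\bg\|<\beta/2$, this forces $\bu=\bz$. For such $\bg$, the growth bound also shows that $\bz$ is a local minimizer of the tilted function. The same argument applies at $-\bz$.
\end{proof}

\section{Concluding remarks and future works}\label{sec:conclusion}
We have shown that, among positive weights, the $\ell_1$-norm rank-one symmetric factorization problem is benign for all ground truths exactly when the weight matrix has one positive eigenvalue. Such weights remain benign at every search rank and for every finite $p\ge1$, while two positive eigenvalues can already fail at search rank $n-3$.

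Our equivalence does not classify the benign weights for a fixed pair $(p,k)\neq(1,1)$. That class can be larger: for $p=2$, it contains a neighborhood of $\bJ$ by~\cite{LZT}. It would be interesting to determine it, and to find a converse for weights with zeros on the diagonal. We have also assumed an exact rank-one target. The stability in Proposition~\ref{prop:tilt} suggests studying nonsingular hyperbolic weights in the presence of outliers.

\end{document}
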